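\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{First-Order Minimax Detection of an Unknown Change in a Statistically Periodic Process with a Growing Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent and periodically identically distributed data with known laws and a fixed period $T$, Banerjee, Gurram, and Whipps showed that the minimax detection delay at mean time to false alarm $\beta$ is asymptotic to $\log\beta/I$, where $I$ is the average Kullback--Leibler divergence. Here the post-change law is unknown and $T$ may grow with $\beta$. The pre-change law is known and constant on a fixed number of batches of phases. A single stopping rule, which uses only the pre-change law, is shown to be first-order minimax over the rearrangements of the true post-change law within batches: for Lorden's and Pollak's criteria, the upper and lower delay bounds agree up to a factor $1\pm\epsilon$ in $\log\beta$. This holds if $I$ is bounded below, the divergences can be approximated uniformly by quantization, and $T=O(\log\beta)$. On a finite alphabet, $\log T=o(\log\beta)$ suffices. If the pre-change data are i.i.d.\ and a fixed finite set of post-change densities occurs in fixed proportions, the minimax delay is asymptotic to $T\Phi^{-1}(\log\beta/T)$ whenever $\log T=o(\log\beta)$, for an explicit function $\Phi$. With two or more distinct densities, this is asymptotic to $\log\beta/I$ if and only if $T=o(\log\beta)$.
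\end{abstract}

\section{Introduction}

Traffic counts, electrocardiograms, and spike trains recorded over repeated trials have distributions that recur from one cycle to the next. A monitor for such data should raise an alarm soon after the pattern changes, and rarely before. Banerjee, Gurram, and Whipps \cite{bgw} modeled these data as independent and periodically identically distributed (i.p.i.d.) processes. They considered a change from known densities $(f_1,\dots,f_T)$ to known densities $(g_1,\dots,g_T)$. For the criteria of Lorden \cite{lorden} and Pollak \cite{pollak}, they proved that the least delay compatible with mean time to false alarm $\beta$ is
\begin{equation}\label{eq:old}
\frac{\log\beta}{I}\,(1+o(1)),\qquad I=\frac1T\sum_{i=1}^T D(g_i\|f_i),
\end{equation}
and that their Periodic-CUSUM algorithm attains it. The period stays fixed as $\beta\to\infty$.

Two features of the applications fall outside this theorem. The $T$ post-change densities are seldom known, and the period is often long: the traffic data in \cite{bgw} have $6598$ samples per day. An alarm may then be due when each phase of the cycle has been observed only a few times, too few to estimate its density. In this paper we determine what replaces \eqref{eq:old} in that situation.

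Earlier work falls into two groups. In the first, the laws are known. There are exact solutions for i.i.d.\ data \cite{moustakides,tajer}, a general asymptotic theory \cite{lai}, and a Bayesian theory for i.p.i.d.\ data \cite{bgwbayes}. In the second, the post-change law is unknown. For i.p.i.d.\ data with a fixed period, finite lists of candidates and families with a least favorable member are treated in \cite{bgw,oley}. For i.i.d.\ data, universal codes are used in \cite{jacob,malik}, and Ramdas \cite{ramdas} characterizes when one detector is first-order optimal at every alternative. A fixed and known period essentially reduces to the i.i.d.\ case by grouping the data into cycles, and we claim no novelty there. For non-stationary data, the known-law delay is recovered under parametric uncertainty in \cite{liang}, and under negligible prediction regret in \cite{predictive}. We are concerned mainly with the opposite case, in which ignorance of the law changes the leading term. The closest result of this kind is that of Chan \cite{chan}, for a mean shift in an unknown subset of many Gaussian streams.

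We assume a known pre-change law that is constant on a fixed number of batches, and prove the following.
\begin{enumerate}
\item We give a lower bound on the delay of any rule that knows the post-change densities up to their order within batches (Theorem~\ref{thm:LB}). One rule, which is told nothing about the post-change law, attains it up to a factor $1\pm\epsilon$ in $\log\beta$ (Theorem~\ref{thm:UB}). Under a uniform version of the condition $0<I<\infty$, these results cover $T=O(\log\beta)$ on general alphabets and $\log T=o(\log\beta)$ on finite alphabets. On infinite alphabets the second range is too wide for any rule (Proposition~\ref{prop:needed}).
\item Under the same condition, if $T=o(\log\beta)$ the rule attains \eqref{eq:old} at each post-change law (Corollary~\ref{cor:short}). The minimax value found in \cite{bgw} is the case of fixed $T$.
\item For i.i.d.\ pre-change data and finitely many post-change densities in fixed proportions, we find the minimax delay, with its exact constant, throughout the range $\log T=o(\log\beta)$ (Theorem~\ref{thm:formula}). The formula shows that the condition $T=o(\log\beta)$ in item 2 is sharp.
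\end{enumerate}

Several of the ideas have a history. Comparison with an oracle that knows the parameters up to a permutation comes from compound decision theory \cite{robbins}; see \cite{han} for recent work on permutation mixtures. Testing under an unknown permutation of known densities is analyzed by the method of types in \cite{chen,marano}, and a change detection version appears in \cite{sun}. Our statistic applies Hoeffding's test \cite{hoeffding}, in enumerative form \cite{cover}, to a histogram of histograms, much as profiles are counted in \cite{osz}. The passage between tests and stopping times follows \cite{lorden,lai}.

\section{Model and Problem Formulation}

\subsection{Statistical Model}

The observations $X_1,X_2,\dots$ are independent and take values in a standard Borel space $\mathcal X$.

\begin{definition}[\cite{bgw}]
The process is i.p.i.d.\ with law $(f_1,\dots,f_T)$ if $X_n$ has density $f_n$ and $f_{n+T}=f_n$ for all $n$. We call the indices $1,\dots,T$ phases.
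\end{definition}

The pre-change law is known. As in the step model of \cite{bgw}, the phases are divided into $E$ intervals, called batches, and $f_i=\varphi_e$ on the $e$th batch. The number $E$ and the densities $\varphi_1,\dots,\varphi_E$ are fixed. The period, the batch lengths, and the post-change law may depend on $\beta$ in an arbitrary way.

For fixed $T$ the batch structure is no restriction, since one can take $E=T$. Real-valued data with any known periodic baseline can be reduced to $E=1$ by applying the pre-change distribution functions, with randomization at atoms. Everything below then refers to the transformed densities.

Fix finite partitions $\mathcal Q_1,\mathcal Q_2,\dots$ of $\mathcal X$, each refining the previous one, that together generate the $\sigma$-field. Let $a_r\ge2$ be the number of cells of $\mathcal Q_r$, and let $D_r$ denote divergence after quantization by $\mathcal Q_r$. Then $D_r\uparrow D$ \cite{gray}. If $\mathcal X$ is finite, every $\mathcal Q_r$ is the partition into points.

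\subsection{Change Point Model}

From an unknown time $\nu$ onward, $X_n$ has density $g_n$ instead of $f_n$, where $g_{n+T}=g_n$. We write $g=(g_1,\dots,g_T)$, and we let $[g]$ be the set of laws obtained from $g$ by permuting the densities within each batch. The number $I$ in \eqref{eq:old} is the same for all members of $[g]$. We make the following assumption.

\medskip\noindent
\textbf{(A1)} There are $I_0>0$ and finite numbers $\delta_r\to0$, none depending on $\beta$, such that
\[
I\ge I_0,\qquad D(g_i\|f_i)\le D_r(g_i\|f_i)+\delta_r\quad\text{for all } i,r.
\]

For fixed $T$ and $g$, (A1) is the hypothesis $0<I<\infty$ of \cite{bgw}. By Dini's theorem, its second part holds for Gaussian means or Poisson rates in a compact set. On a finite alphabet it says only that $g_i\ll f_i$, and we take $\delta_r=0$.

\subsection{Problem Formulation}

Let $\Expect^g_\nu$ denote expectation when the law changes to $g$ at time $\nu$, and let $\Prob_\infty$ and $\Expect_\infty$ refer to the case of no change. The delays of Pollak and Lorden are
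\[
\CADD_g(\tau)=\sup_\nu\Expect^g_\nu[\tau-\nu\mid\tau\ge\nu],\qquad
\WADD_g(\tau)=\sup_\nu\esssup\Expect^g_\nu[(\tau-\nu)^+\mid\mathcal F_{\nu-1}].
\]
Here $\mathcal F_{\nu-1}$ is the history before time $\nu$, and the first supremum is over $\nu$ with $\Prob_\infty(\tau\ge\nu)>0$. Always $\CADD_g\le\WADD_g$. Let $\Delta_\beta$ be the set of possibly randomized stopping times with $\Expect_\infty[\tau]\ge\beta$. Our benchmark is
\begin{equation}\label{eq:bench}
\inf_{\tau\in\Delta_\beta}\ \max_{h\in[g]}\CADD_h(\tau).
\end{equation}
The competitors in \eqref{eq:bench} may use $T$, the batches, and the list of post-change densities in each batch. We seek one rule that uses only the sequence $\{f_n\}$ and matches them, even when it is judged by $\WADD$.

Section~\ref{sec:main} gives the rule and the two bounds. Section~\ref{sec:formula} evaluates \eqref{eq:bench} as a function of the period, and Section~\ref{sec:num} contains examples.

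\section{Change Detection with Unknown Post-Change Law and Growing Period}\label{sec:main}

The \emph{window} $(\nu,n)$ consists of the times $\nu,\dots,\nu+n-1$. A trial period $p\le n$ divides it into $p$ \emph{columns}, where column $j$ contains the times congruent to $\nu+j-1$ modulo $p$. A \emph{layout} is a trial period together with a division of the columns into runs of consecutive columns, called \emph{pools}, such that the columns in a pool have equal length. A pool $P$ has $N_P$ columns of length $k_P$.

Fix a layout with $m$ pools and a level $r$. Let $Y$ be the data in the window, quantized by $\mathcal Q_r$, and let $F^r$ be its pre-change law. The \emph{orbit} $O(Y)$ is the set of strings obtained from $Y$ by permuting entries within columns and whole columns within pools. If column $j$ has histogram $t_j$, and $N_{P,t}$ columns of $P$ have histogram $t$, then
\[
|O(Y)|=\prod_P\Bigg(\frac{N_P!}{\prod_tN_{P,t}!}\prod_{j\in P}\frac{k_P!}{\prod_yt_j(y)!}\Bigg).
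\]
The number of orbits is $V=\prod_PV_P$, where
\[
V_P=\binom{N_P+M_P-1}{N_P},\qquad M_P=\binom{k_P+a_r-1}{a_r-1}\le(k_P+1)^{a_r-1}.
\]
Define a score and a penalty by
\begin{equation}\label{eq:Z}
Z=-\log\big(|O(Y)|\,F^r(Y)\big),\qquad \Lambda=\log V+(m+3)\log(2n).
\end{equation}
Let $W_t$ be the maximum of $Z-\Lambda$ over all windows $(\nu,n)$ ending at time $t$, all their layouts, and all levels $r\le n$. The \emph{Pooled-CUSUM} rule is
\begin{equation}\label{eq:rule}
\tau_*=\inf\{t\ge1:W_t\ge\log\beta\}.
\end{equation}
For a given window, level, and trial period, the score and penalty are additive over pools up to a constant, so the best pooling can be found by dynamic programming. Unlike the Periodic-CUSUM statistic, $W_t$ is not computed by a one-step recursion.

\begin{lemma}\label{lem:arl}
For every $\beta>1$, $\Expect_\infty[\tau_*]\ge\beta$.
\end{lemma}
\begin{proof}
See the Appendix.
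\end{proof}

We next define the quantity that takes the place of $nI$. The \emph{true layout} of a window has trial period $\min(n,T)$. Its pools are the maximal runs of columns that have the same length and lie in the same batch, so there are at most $E+2$ of them. Let $f_P$ be the pre-change density in pool $P$. For $h\in[g]$, put
\begin{equation}\label{eq:Jwin}
\bar h_P=\frac1{N_P}\sum_{j\in P}h_{\nu+j-1}^{\otimes k_P},\qquad
J_{\nu,n}(h)=\sum_PN_P\,D\big(\bar h_P\,\|\,f_P^{\otimes k_P}\big).
\end{equation}
Thus $\bar h_P$ is the law of a column drawn at random from $P$. Finally, let
\begin{equation}\label{eq:J}
J(n)=\min_{h\in[g]}\ \min_{1\le\nu\le T}J_{\nu,n}(h),\qquad d(b)=\min\{n\ge1:J(n)\ge b\}.
\end{equation}

\begin{lemma}\label{lem:growth}
Under (A1) there are constants $c,\bar D\in(0,\infty)$, not depending on $\beta$, such that
\[
cT\lfloor n/(2T)\rfloor\le J(n)\le n\bar D .
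\]
Consequently $b/\bar D\le d(b)\le2T+2b/c$ for all $b>0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The growth of the period is restricted as follows.

\medskip\noindent
\textbf{(A2)} $\log T=o(\log\beta)$, and either $d(2\log\beta)=O(\log\beta)$ or $\mathcal X$ is finite.
\medskip

By Lemma~\ref{lem:growth}, (A2) holds whenever $T=O(\log\beta)$. We first state the lower bound.

\begin{theorem}\label{thm:LB}
Assume (A1) and (A2). For every $\epsilon\in(0,1)$, as $\beta\to\infty$,
\[
\inf_{\tau\in\Delta_\beta}\ \max_{h\in[g]}\CADD_h(\tau)\ \ge\ (1-o(1))\,d\big((1-\epsilon)\log\beta\big).
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The Pooled-CUSUM rule meets this bound.

\begin{theorem}\label{thm:UB}
Assume (A1) and (A2). For every $\epsilon\in(0,1)$, as $\beta\to\infty$,
\[
\max_{h\in[g]}\WADD_h(\tau_*)\ \le\ (1+o(1))\,d\big((1+\epsilon)\log\beta\big).
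\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The factors $1\pm\epsilon$ are placed inside $d$ because $d$ can jump, for instance when a long batch is unaffected by the change. Since $g$ may vary with $\beta$, both theorems are uniform over laws that satisfy the assumptions with common constants. They therefore apply to any class of such laws that is closed under rearrangement, with $d$ replaced by its supremum over the class.

If $g$ is constant on the batches, then $[g]=\{g\}$ and the lower bound applies to rules that know $g$ completely. For short periods, such a bound holds at every $g$.

\begin{corollary}\label{cor:short}
If (A1) holds and $T=o(\log\beta)$, then
\[
\inf_{\tau\in\Delta_\beta}\CADD_g(\tau)\ \sim\ \WADD_g(\tau_*)\ \sim\ \frac{\log\beta}{I}.
\]
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

The second half of (A2) cannot be omitted from Theorem~\ref{thm:UB}, whatever rule is used.

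\begin{proposition}\label{prop:needed}
On $\mathcal X=[0,1)$ there are finite classes $\mathcal C_\beta$ of post-change laws, with $E=1$ and $T\sim(\log\beta)^2$, that satisfy (A1) with common constants and have the following properties. Every $g\in\mathcal C_\beta$ has $d(2\log\beta)\le T$, and
\[
\inf_{\tau\in\Delta_\beta}\ \max_{g\in\mathcal C_\beta}\CADD_g(\tau)\ge(3/2-o(1))\,T .
\]
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\section{The Minimax Delay as a Function of the Period}\label{sec:formula}

In this section $E=1$ and the pre-change density is $f$. Fix distinct densities $\gamma_1,\dots,\gamma_L$ and a probability vector $\pi$ with positive rational entries, such that
\[
0<I=\sum_l\pi_lD(\gamma_l\|f)<\infty.
\]
When $T\pi$ is an integer vector, let $\mathcal G_T$ be the set of laws in which each $\gamma_l$ occupies exactly $T\pi_l$ phases.

For $u\in[0,\infty)^L$ write $|u|=\sum_lu_l$ and
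\[
K_k(u)=|u|\,D\Big(\sum_l\frac{u_l}{|u|}\gamma_l^{\otimes k}\,\Big\|\,f^{\otimes k}\Big),
\]
with $K_0\equiv0$ and $K_k(0)=0$. For integers $k\ge0$ and $s\in[0,1]$, define
\begin{equation}\label{eq:Phi}
\Phi(k+s)=\min\big\{K_{k+1}(u)+K_k(\pi-u):\ 0\le u\le\pi,\ |u|=s\big\}.
\end{equation}
After $k+s$ cycles, a fraction $s$ of the phases has been seen $k+1$ times. The convex program \eqref{eq:Phi} selects the least informative composition of that fraction.

\begin{theorem}\label{thm:formula}
In the setting of this section, $\Phi$ is continuous, vanishes on an interval $[0,x_0]$ with $0\le x_0<2$, and increases strictly to infinity on $[x_0,\infty)$. Let $\Phi^{-1}$ be its inverse there. If $T\pi$ is an integer vector and $\log T=o(\log\beta)$, then
\begin{equation}\label{eq:formula}
\inf_{\tau\in\Delta_\beta}\max_{g\in\mathcal G_T}\CADD_g(\tau)\ \sim\
\max_{g\in\mathcal G_T}\WADD_g(\tau_*)\ \sim\ T\,\Phi^{-1}\Big(\frac{\log\beta}{T}\Big).
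\end{equation}
If $L\ge2$, this quantity is asymptotic to $\log\beta/I$ if and only if $T=o(\log\beta)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The theorem holds on any alphabet and does not need the second half of (A2). When $T/\log\beta\to\infty$ there are two possibilities. If $f$ is not a mixture of the $\gamma_l$, the delay is asymptotic to $\log\beta/\kappa$, where $\kappa$ is the least divergence of such a mixture from $f$. If $f$ is such a mixture, then $x_0>0$ and the delay is asymptotic to $x_0T$.

\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of \eqref{eq:formula}, not simulations.

Let $f$ be Bernoulli$(1/2)$. After the change, let half of the phases be Bernoulli$(0.9)$ and half Bernoulli$(0.1)$. If the arrangement is known, flipping the appropriate bits makes the problem i.i.d., and the minimax delay is asymptotic to $\log\beta/I\approx2.72\log\beta$ for every $T$. Suppose that it is unknown. By symmetry and convexity, $u=s\pi$ is optimal in \eqref{eq:Phi}, so $\Phi$ is linear between consecutive integers. Its values at $1,\dots,5$ are $0$, $0.2218$, $0.5064$, $0.8332$, and $1.1770$. This gives the following limits.
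\begin{center}
\begin{tabular}{l|ccccc}
$T/\log\beta$ & $0$ & $1$ & $2$ & $5$ & $10$\\ \hline
minimax delay divided by $\log\beta/I$ & $1$ & $1.65$ & $2.19$ & $3.50$ & $5.34$
\end{tabular}
\end{center}

Next let $f=\mathcal N(0,1)$, and let the post-change densities be $\mathcal N(\pm\theta,1)$ in equal proportions, with $\theta>0$. Now $K_1(\pi)>0$, and the delay of $\tau_*$ is asymptotic to $\log\beta/K_1(\pi)$ whenever $T\ge\log\beta/K_1(\pi)$ and $\log T=o(\log\beta)$. The multi-chart rule of \cite[Sec.~IV]{bgw} would run $M=\binom{T}{T/2}$ charts with threshold $\log(\beta M)$. Up to time $t$, every chart is at most $\theta\sum_{i\le t}|X_i|$. By Markov's inequality, its delay is at least a constant multiple of $T$. It is therefore slower than $\tau_*$ by an unbounded factor when $T/\log\beta\to\infty$ in this range.

\section{Conclusions}

Under (A1), the delay $\log\beta/I$ can be attained without knowledge of the post-change law when $T=o(\log\beta)$, and in general only then. For longer periods satisfying (A2), the delay is governed by the divergence of a randomly chosen column from its pre-change law. In that range, knowing the post-change densities without their order gives no first-order advantage over knowing nothing about them. All the results are first-order, and they do not address the conjecture in \cite{bgw} on exact optimality with known laws. We do not know whether a rule with a simple recursion can attain \eqref{eq:formula}.

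\appendix

Throughout, $b=\log\beta$. For a given window, $F$ and $H_h$ are the laws of its data under the pre-change law and under $h$. A superscript $r$ denotes quantization. Let $e^{-\lambda_r}$ be the least positive probability that any $\varphi_e$ gives to a cell of $\mathcal Q_r$. Constants $C_r$ depend only on $a_r$, $\lambda_r$, and $E$, and may change from line to line. We use two standard facts.

First, a log-likelihood ratio $R=\log(dQ/dQ')$ satisfies
\begin{equation}\label{eq:tail}
Q(R<-x)\le e^{-x},\qquad x\ge0 .
\end{equation}

Second, for $Q\ll F$ let $\tilde Q$ be the law with $d\tilde Q/dF=Q^r(Y)/F^r(Y)$. Then $D(Q\|F)=D(Q\|\tilde Q)+D(Q^r\|F^r)$. The map $Q\mapsto\tilde Q$ is linear, so $D(Q\|\tilde Q)$ is convex in $Q$. Hence, under (A1), every mixture $Q$ of the laws $H_h$, $h\in[g]$, satisfies
\begin{equation}\label{eq:quant}
0\le D(Q\|F)-D(Q^r\|F^r)=D(Q\|\tilde Q)\le n\delta_r .
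\end{equation}
The same holds for a single column, with its length in place of $n$.

\begin{proof}[Proof of Lemma~\ref{lem:arl}]
Since $\sum_y1/|O(y)|=V$, we have $\Expect_\infty[e^{Z-\Lambda}]\le(2n)^{-m-3}$. A layout is determined by the last columns of its pools, so at most $n^m$ layouts have $m$ pools. Let $A_\nu$ be the event that $Z-\Lambda\ge b$ for some window starting at $\nu$, some layout, and some level $r\le n$. By Markov's inequality,
\[
\Prob_\infty(A_\nu)\le\frac1\beta\sum_{n\ge1}\sum_{r\le n}\sum_{m\ge1}n^m(2n)^{-m-3}
=\frac1\beta\sum_{n\ge1}\frac1{8n^2}\le\frac1\beta .
\]
We may assume that $\tau_*<\infty$ almost surely. Then $\{\tau_*\ge\nu\}\cap A_\nu$ occurs for some $\nu$. The event $A_\nu$ depends only on $X_\nu,X_{\nu+1},\dots$, so it is independent of $\{\tau_*\ge\nu\}$. Therefore
\[
1\le\sum_\nu\Prob_\infty(\tau_*\ge\nu)\Prob_\infty(A_\nu)\le\Expect_\infty[\tau_*]/\beta .\qedhere
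\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
By (A1), $D(g_i\|f_i)\le\bar D:=\lambda_1+\delta_1$. The upper bound on $J(n)$ follows by convexity.

For the lower bound, let $n\ge2T$ and choose $r$ with $\delta_r\le I_0/2$. On pairs of cells of positive $f_P$-probability, the function $\mathbf 1\{y=y'\}/f^r_P(y)$ takes values in $[0,e^{\lambda_r}]$. Its mean under $f_P^{\otimes2}$ is $1$. For a phase $i$ in $P$, its mean under $h_i^{\otimes2}$ is
\[
\sum_y h^r_i(y)^2/f^r_P(y)\ge1+D_r(h_i\|f_P).
\]
Let $I_P$ be the average of $D_r(h_i\|f_P)$ over the pool. By Pinsker's inequality, each two-dimensional marginal of $\bar h_P$ has divergence at least $2e^{-2\lambda_r}I_P^2$ from $f_P^{\otimes2}$.

Each column contains $\lfloor n/(2T)\rfloor$ disjoint pairs, and divergence from a product law is superadditive over disjoint sets of coordinates. Also $\sum_PN_P=T$ and $\sum_PN_PI_P\ge TI_0/2$. Jensen's inequality now gives the lower bound with $c=e^{-2\lambda_r}I_0^2/2$. It follows that $d(b)\le2T\lceil b/(cT)\rceil\le2T+2b/c$.
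\end{proof}

The theorems rest on two further lemmas. The first shows that the score estimates $J_{\nu,n}$ uniformly in the period.

\begin{lemma}\label{lem:conc}
Assume (A1). Fix $h\in[g]$, a window $(\nu,n)$ with its true layout, and a level $r$. Write $J=J_{\nu,n}(h)$. Under $H_h$,
\begin{equation}\label{eq:conc1}
\Lambda+\Expect|Z-J|\le n\delta_r+C_r\,n^{1-1/a_r}.
\end{equation}
If $n\le2T$, then also
\begin{equation}\label{eq:conc2}
\Lambda+\Expect|Z-J|\le n\delta_r+C_r\big(\log(2n)+\sqrt J\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_r$, and drop the subscript $P$ from $N$, $M$, and $k$ when one pool is considered.

\emph{Step 1: the number of orbits.} For $0<s\le1$ we have $\log(1+x)\le x^s/s$. Using this with $s=1/a$ and with $s=1-1/a$, and then $M\le(2k)^{a-1}$,
\[
\log V_P\le N\log\Big(1+\frac MN\Big)+M\log\Big(1+\frac NM\Big)
\le(a+2)N^{1-1/a}M^{1/a}\le(a+2)(2Nk)^{1-1/a}.
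\]
Since $Nk\le n$ and $m\le E+2$, we get $\Lambda\le C_rn^{1-1/a}$. If $n\le2T$, then $k\le2$ and $V_P\le(N+1)^{a^2}$, so $\Lambda\le C_r\log(2n)$.

\emph{Step 2: comparison with a sum over columns.} Let $G$ be the law on quantized strings under which the columns are independent and those in $P$ have law $\bar h^r_P$. Put $S=\log(G(Y)/F^r(Y))$. The law $G$ is constant on orbits, so
\[
Z-S=-\log G(O(Y))\ge0 .
\]
Let $\mu_P$ be the law of a column histogram under $\bar h_P^r$. Let $\hat\mu_P$ be the empirical distribution of the $N$ observed histograms in $P$. The orbit of $Y$ is the set of strings with the same $\hat\mu_P$ in every pool. There are $V_P$ possible values of $\hat\mu_P$, and under i.i.d.\ sampling from a type, that type is the most probable one \cite[Sec.~11.1]{ct}. Hence
\[
G(O(Y))\ge\prod_PV_P^{-1}\exp\{-N_PD(\hat\mu_P\|\mu_P)\}.
\]
Under $H_h$, the histograms in $P$ are independent and the average of their laws is $\mu_P$. So $\hat\mu_P(t)$ has mean $\mu_P(t)$ and variance at most $\mu_P(t)(1-\mu_P(t))/N$. This gives $\Expect\chi^2(\hat\mu_P\|\mu_P)\le(M-1)/N$. Since $D\le\log(1+\chi^2)$,
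\[
N\,\Expect D(\hat\mu_P\|\mu_P)\le N\log\Big(1+\frac{M-1}N\Big)
\le\sum_{i=1}^N\log\Big(1+\frac{M-1}i\Big)=\log V_P .
\]
Thus $\Expect|Z-S|\le2\log V\le2\Lambda$.

\emph{Step 3: the mean of $S$.} Summing over the columns of each pool gives $\Expect S=\sum_PN_PD(\bar h_P^r\|(f_P^r)^{\otimes k_P})$. By \eqref{eq:quant} for columns, $0\le J-\Expect S\le n\delta_r$.

\emph{Step 4: the variance of $S$.} The columns contribute independent terms to $S$. Let $q_j$ be the true law of the quantized column $j\in P$. Its term is $B_j-U_j$, where
\[
B_j=\log\frac{q_j}{(f_P^r)^{\otimes k}},\qquad U_j=\log\frac{q_j}{\bar h_P^r},
\]
both evaluated at that column. The variable $B_j$ is a sum of $k$ independent terms, each at most $\lambda_r$ and each satisfying \eqref{eq:tail}. So $\Var B_j\le C_rk$.

Both $q_j$ and $\bar h_P^r$ are exchangeable, so their ratio equals the ratio of the probabilities they give to the histogram $t_j$. Therefore
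\begin{equation}\label{eq:U}
U_j\le-\log\mu_P(t_j).
\end{equation}
If $j$ is uniform on $P$, then $t_j$ has law $\mu_P$, and \eqref{eq:U} shows that $U_j>\log M+x$ has probability at most $e^{-x}$. Together with \eqref{eq:tail}, this gives
\[
\frac1N\sum_{j\in P}\Expect U_j^2\le2(\log M)^2+6\le C_rk .
\]
Summing over columns, $\Var S\le C_rn$.

If $n\le2T$, the ratio $w=\bar h_P^r/(f_P^r)^{\otimes k}$ lies in $[0,e^{2\lambda_r}]$. On this interval, $w\log^2w\le C_r(w\log w-w+1)$. Bounding the variance of each column's term by its second moment, and summing within pools, gives $\Var S\le C_r\Expect S\le C_rJ$.

Both claims now follow from $\Expect|Z-J|\le2\Lambda+\sqrt{\Var S}+n\delta_r$, because $a\ge2$.
\end{proof}

The second lemma passes between tests on one window and stopping times. Part (a) is the argument of \cite{lai}, with the phase of the change held fixed.

\begin{lemma}\label{lem:red}
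(a) Let $\beta\ge2T$ and $\tau\in\Delta_\beta$, and fix a window $(\nu_0,n)$ with $\nu_0\le T$. There is a $[0,1]$-valued function $\psi$ of the data in this window such that
\[
\int\psi\,dF\le\frac{2(n+T)}\beta,\qquad
\CADD_h(\tau)\ge n\Big(1-\int\psi\,dH_h\Big)
\]
for every $T$-periodic law $h$.

(b) Let $r\le n$ and $\eta<1$. Suppose that $H_h(Z-\Lambda<b)\le\eta$ for every window of length $n$, with its true layout and level $r$. Then $\WADD_h(\tau_*)\le n/(1-\eta)$.
\end{lemma}

\begin{proof}
(a) Put $n'=T\lceil n/T\rceil\le n+T$ and $\alpha=2(n+T)/\beta$. We claim that some $\nu=\nu_0+jn'$, $j\ge0$, satisfies
\[
\Prob_\infty(\tau\ge\nu)>0,\qquad\Prob_\infty(\tau<\nu+n\mid\tau\ge\nu)\le\alpha .
\]
If $\alpha\ge1$, take $\nu=\nu_0$. If $\alpha<1$ and the claim fails, then $\Prob_\infty(\tau\ge\nu_0+jn')\le(1-\alpha)^j$ for all $j$. This gives $\Expect_\infty[\tau]\le T-1+n'/\alpha<\beta$, a contradiction.

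Let $\psi(x)$ be the probability that $\tau<\nu+n$, given that $\tau\ge\nu$ and that the window $(\nu,n)$ contains the data $x$. The history before $\nu$ is independent of the window, and its law is unaffected by a change at $\nu$. So the same $\psi$ serves under no change and under every $h$. The windows $(\nu,n)$ and $(\nu_0,n)$ have the same laws, and $\tau-\nu\ge n$ unless $\tau<\nu+n$. Both inequalities follow.

(b) The windows $(\nu+jn,n)$, $j\ge0$, are independent of each other and of $\mathcal F_{\nu-1}$. The rule stops no later than the end of the first of them on which $Z-\Lambda\ge b$. The number of windows needed has mean at most $1/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We first record a consequence of (A1) and (A2). For each $\eta>0$ there is a fixed $r$ such that, for all large $\beta$,
\begin{equation}\label{eq:star}
n\delta_r+\Lambda+\Expect|Z-J_{\nu,n}(h)|\le\eta\,\big(b+J_{\nu,n}(h)\big)
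\end{equation}
for all $n\le d(2b)$, all $\nu$, and all $h\in[g]$. If $d(2b)=O(b)$, this follows from \eqref{eq:conc1} by taking $\delta_r$ small. Suppose instead that $\mathcal X$ is finite, so that $\delta_r=0$. For those $\beta$ with $T\le2b/c$, Lemma~\ref{lem:growth} gives $d(2b)\le8b/c$, and \eqref{eq:conc1} applies again. For the other $\beta$ it gives $d(2b)\le2T$. We then use \eqref{eq:conc2}, together with $\log(4T)=o(b)$ and $\sqrt J\le(b+J)/\sqrt b$.

Now let $n=d((1-\epsilon)b)-1$, which tends to infinity by Lemma~\ref{lem:growth}. Choose $h\in[g]$ and $\nu_0\le T$ with
\[
J:=J_{\nu_0,n}(h)=J(n)<(1-\epsilon)b .
\]
Permute the densities of $h$ uniformly at random among the columns of each pool. The resulting laws belong to $[g]$. Let $H$ be the corresponding mixture of window laws.

The law $H^r$ is constant on orbits, so $H^r(Y)\le1/|O(Y)|$. Hence
\begin{equation}\label{eq:dom}
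\log\frac{dH}{dF}\le Z+R,\qquad R=\log\frac{dH}{d\tilde H}.
\end{equation}
By \eqref{eq:tail} and \eqref{eq:quant}, $\int R^+dH\le n\delta_r+1$. For the true layout, $Z$ is constant on orbits, so it has the same distribution under $H$ as under $H_h$. Thus \eqref{eq:star} gives
\[
\int\Big(\log\frac{dH}{dF}-J\Big)^+dH\le2\eta b+1 .
\]
Let $\psi$ be the function of Lemma~\ref{lem:red}(a). Splitting according to whether $\log(dH/dF)$ exceeds $(1-\epsilon/2)b$, we obtain
\[
\int\psi\,dH\le2(n+T)\beta^{-\epsilon/2}+\frac{2\eta b+1}{\epsilon b/2}.
\]
By Lemma~\ref{lem:growth} and (A2), $n+T=\beta^{o(1)}$. Since $\eta$ is arbitrary, $\int\psi\,dH\to0$, uniformly in $\tau\in\Delta_\beta$. Averaging the delay bound of Lemma~\ref{lem:red}(a) over the permutations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Let $n=d((1+\epsilon)b)\le d(2b)$. Fix $\eta>0$ and take $r$ from \eqref{eq:star}. For large $\beta$ we have $r\le n$. For every $\nu$ and every $h\in[g]$, the number $J=J_{\nu,n}(h)$ is at least $(1+\epsilon)b$. By Markov's inequality,
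\begin{equation}\label{eq:miss}
H_h(Z-\Lambda<b)\le\frac{\Lambda+\Expect|Z-J|}{J-b}.
\end{equation}
By \eqref{eq:star}, the right side is at most $\eta(b+J)/(J-b)\le\eta(2+\epsilon)/\epsilon$. Apply Lemma~\ref{lem:red}(b) and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
The sum of $D(h_i\|f_i)$ over a window of length $n$ differs from $nI$ by at most $TI$. By \eqref{eq:U}, $\sum_{j\in P}\Expect U_j\le N_P\log M_P$. Using $J_{\nu,n}(h)\ge\Expect S$ for the lower bound and convexity for the upper bound,
\[
(n-T)I-n\delta_r-Ta_r\log(2+n/T)\le J_{\nu,n}(h)\le(n+T)I .
\]
We have $T=o(b)$ and $I_0\le I\le\bar D$, and $r$ is arbitrary. So $J(n)=nI+o(b)$ for $n=O(b)$. Theorem~\ref{thm:UB} now gives $\WADD_g(\tau_*)\le(1+o(1))b/I$.

For the lower bound, repeat the last part of the proof of Theorem~\ref{thm:LB} with $H=H_g$ and $n=\lfloor(1-\epsilon)b/I\rfloor$. In \eqref{eq:dom}, replace $Z$ by the quantized log-likelihood ratio $\sum_jB_j$. This has mean at most $(1-\epsilon)b+o(b)$ and variance at most $C_rn$. Also $\int R^+dH\le n\delta_r+1$ with $r$ arbitrary. So again $\int\psi\,dH\to0$. Let $\epsilon\downarrow0$. The two bounds combine because $\tau_*\in\Delta_\beta$ and $\CADD_g\le\WADD_g$.
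\end{proof}

The remaining proofs use one more observation. Suppose that $\sum_lw_l\gamma_l=f$ for a probability vector $w$ with at most $L$ entries, and that $Nw$ is an integer vector. A uniformly random ordering of labels with composition $Nw$ is an i.i.d.\ sample from $w$, conditioned on an event of probability at least $(N+1)^{-L}$. If one observation is drawn for each label, their joint law $Q$ therefore satisfies
\begin{equation}\label{eq:hide}
Q\le(N+1)^Lf^{\otimes N}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Let $f\equiv1$, and let $\mathcal Q_r$ consist of the $2^r$ dyadic intervals. Let $T\sim b^2$ be a multiple of $4$, and put $\zeta=4\sqrt{b/T}$ and $r_0=\lceil3\log_2T\rceil$. Let $\sigma$ equal $1$ on $[0,1/2)$ and $-1$ elsewhere. Let $v$ be any function that, on each cell of $\mathcal Q_{r_0}$, equals $1$ on one dyadic half and $-1$ on the other. The class $\mathcal C_\beta$ consists, for all such $v$, of all arrangements of $T/2$ copies of $f$ and $T/4$ copies of each of the densities $1\pm\sigma/2+\zeta v$.

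The number $I$ is bounded below, as one sees by quantizing with $\mathcal Q_1$. The loss $D-D_r$ is zero for $r>r_0$. For $r\le r_0$ it is at most $2\zeta^2$, since $D\le\chi^2$, and $2\zeta^2\le1/r_0$ for large $\beta$. So (A1) holds with $\delta_r=1/r$. By Pinsker's inequality,
\[
J(T)=T\,D(1+\zeta v/2\,\|\,f)\ge T\zeta^2/8=2b,
\]
so $d(2b)\le T$.

Consider the window $(1,3T/2)$. Put $f$ in the first $T/2$ phases, so that every other phase is observed once. Order the remaining densities uniformly at random, and choose the signs of $v$ independently and fairly in the cells of $\mathcal Q_{r_0}$. Call the resulting mixture $H$, and let $H_0$ be the same mixture with $\zeta=0$.

The densities of $H$ and $H_0$ agree wherever the observations fall in distinct cells of $\mathcal Q_{r_0}$. The complement of this event has $H_0$-probability $O(T^22^{-r_0})=o(1)$. So the total variation distance between $H$ and $H_0$ tends to zero. By \eqref{eq:hide}, $H_0\le(T+1)^2F$. The function $\psi$ of Lemma~\ref{lem:red}(a) thus satisfies
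\[
\int\psi\,dH\le5T(T+1)^2/\beta+o(1)\to0,
\]
and the delay bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{Step 1: the shape of $\Phi$.} Each $K_k$ is convex and positively homogeneous, hence subadditive. It is continuous by dominated convergence, because $x\log x$ is convex and bounded below and every $D(\gamma_l\|f)$ is finite. The feasible sets in \eqref{eq:Phi} for $s$ and $s'$ are within $\ell_1$ Hausdorff distance $|s-s'|$. So $\Phi$ is continuous, with $\Phi(k)=K_k(\pi)$ at the integers.

By the chain rule, exchangeability, and convexity, the increments $K_{k+1}(u)-K_k(u)$ are nonnegative and nondecreasing in $k$. In particular, $K_{k+1}(u)=K_k(u)$ only if both are zero. Let $0\le s'<s\le1$, let $\rho=s'/s$, and let $u$ be optimal at $k+s$. Then
\begin{align*}
\Phi(k+s')&\le\rho K_{k+1}(u)+K_k\big((1-\rho)u+(\pi-u)\big)\\
&\le\rho K_{k+1}(u)+(1-\rho)K_k(u)+K_k(\pi-u)\ \le\ \Phi(k+s).
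\end{align*}
Suppose that equality holds throughout. Equality in the last step gives $K_{k+1}(u)=K_k(u)=0$. If $k\ge1$ and $s<1$, equality in the middle step and strict convexity of divergence force $u$ and $\pi-u$ to define the same normalized mixture of the $\gamma_l^{\otimes k}$. Hence $K_k(\pi-u)=0$, which is also true if $k=0$ or $s=1$. So $\Phi(k+s)=0$. This shows that $\Phi$ is nondecreasing, and strictly increasing where it is positive.

If $K_2(u)=0$ and $u\ne0$, then for each event $A$ the numbers $\gamma_l(A)$ have mean $f(A)$ and variance zero under the weights $u/|u|$. So $\gamma_l=f$ whenever $u_l>0$. Since $I>0$, it follows that $\Phi(2)>0$ and $x_0<2$.

Let $\iota_k$ be the mutual information between a label drawn from $\pi$ and $k$ independent observations from the corresponding density. Then $K_k(\pi)=kI-\iota_k$, and $\iota_1\le\iota_k\le\log L$ for $k\ge1$. Monotonicity and the choice $u=s\pi$ give
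\begin{equation}\label{eq:Phib}
\lfloor x\rfloor I-\log L\le\Phi(x)\le xI-\iota_1\min(x,1).
\end{equation}
In particular, $\Phi(x)/x\to I$ as $x\to\infty$.

Put $x=\Phi^{-1}(b/T)$. The ratio of $Tx$ to $b/I$ is $xI/\Phi(x)$. By \eqref{eq:Phib}, it is at least $1+(\iota_1/I)\min(1,1/x)$. If $L\ge2$, then $\iota_1>0$, so the ratio tends to $1$ exactly when $x\to\infty$, that is, when $T=o(b)$. This proves the last assertion of the theorem.

\emph{Step 2: comparison of $J$ and $\Phi$.} For $g\in\mathcal G_T$ we have $[g]=\mathcal G_T$, and (A1) holds. Write $n=kT+n_1$ with $0\le n_1<T$. Then $J(n)$ is the minimum of $K_{k+1}(v)+K_k(T\pi-v)$ over integer vectors $v$ with $0\le v\le T\pi$ and $|v|=n_1$. The minimum over real vectors is $T\Phi(n/T)$. A feasible real vector can be rounded to a feasible integer vector by moving each coordinate by at most $1$. After division by $n$, the vectors that contribute have $\ell_1$ norm at most $1$. Uniform continuity therefore gives
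\begin{equation}\label{eq:JPhi}
T\Phi(n/T)\le J(n)\le T\Phi(n/T)+o(n).
\end{equation}
The first inequality always holds, and the second holds as $n\to\infty$ with $n/T$ bounded.

\emph{Step 3: proof of \eqref{eq:formula}.} Since $\tau_*\in\Delta_\beta$, it is enough to bound the first quantity from below and the second from above. By passing to subsequences, we may assume that $b/T\to y\in[0,\infty]$. Let $\kappa$ be the minimum of $K_1$ over probability vectors. For $s\le\min_l\pi_l$ the constraint $u\le\pi$ is automatic, so $\Phi(s)=\kappa s$. Thus $x_0=0$ if and only if $\kappa>0$.

\emph{Case 1: $y=\infty$.} The claim follows from Corollary~\ref{cor:short} and $\Phi(x)/x\to I$.

\emph{Case 2: $0<y<\infty$, or $y=0$ and $x_0=0$.} In the first situation $\Phi^{-1}$ is positive and continuous on $(0,\infty)$. In the second, $\Phi^{-1}(z)=z/\kappa$ for small $z$. For fixed $t>0$, \eqref{eq:JPhi} gives
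\[
d(tb)\le\lceil T\Phi^{-1}(tb/T)\rceil,
\]
which is both $O(b)$ and $O(T)$. So (A2) holds. Since $d(tb)\to\infty$, \eqref{eq:JPhi} also gives $tb\le T\Phi(d(tb)/T)+o(b)$. Hence $d(tb)\sim T\Phi^{-1}(tb/T)$. Apply Theorems~\ref{thm:LB} and~\ref{thm:UB}, with $t=1-\epsilon$ and $t=1+\epsilon$, and let $\epsilon\downarrow0$.

\emph{Case 3: $y=0$ and $x_0>0$.} Now $T\Phi^{-1}(b/T)\sim x_0T$. For the upper bound, take $n=\lceil(x_0+\epsilon)T\rceil$. Every $J_{\nu,n}(h)$ is at least $T\Phi(x_0+\epsilon)$, while $b=o(T)$. By \eqref{eq:miss} and \eqref{eq:conc1},
\[
H_h(Z-\Lambda<b)\le\frac{(x_0+\epsilon)\delta_r}{\Phi(x_0+\epsilon)}+o(1),
\]
uniformly in $\nu$ and $h$. Since $r$ is arbitrary, Lemma~\ref{lem:red}(b) bounds the delay by $(1+o(1))n$. Let $\epsilon\downarrow0$.

For the lower bound we use Lemma~\ref{lem:red}(a) with $\nu_0=1$ and $n<2T$, so that $\int\psi\,dF\le6T/\beta$.

Suppose first that $x_0\le1$. Since $\Phi(x_0)=0$, there is a probability vector $w$ with $x_0w\le\pi$ and $\sum_lw_l\gamma_l=f$. Let $n=\lfloor(1-\epsilon)x_0T\rfloor$, and draw the labels of the first $n$ phases independently from $w$. With probability tending to one, each label $l$ is used at most $T\pi_l$ times, and the draw extends to a member of $\mathcal G_T$. Otherwise replace it by any member. The resulting mixture $H$ is within $o(1)$ of $F$ in total variation. So $\int\psi\,dH\to0$, and the worst-case delay is at least $(1-o(1))n$. Let $\epsilon\downarrow0$.

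Suppose finally that $x_0=1+s$ with $0<s<1$. An optimal $u$ has $K_2(u)=K_1(\pi-u)=0$. By Step 1, one of the densities, say $\gamma_1$, equals $f$, and $s\le\pi_1<1$. The other densities, weighted in proportion to $\pi$, average to $f$. Put $f$ in the first $T\pi_1$ phases, and order the other densities uniformly at random. In the window of length $n=T+T\pi_1\ge x_0T$, each of the latter phases is observed once. By \eqref{eq:hide}, the resulting mixture satisfies $H\le(T+1)^LF$. Since $\log T=o(\log\beta)$,
\[
\int\psi\,dH\le6T(T+1)^L/\beta\to0 .
\]
The worst-case delay is therefore at least $(1-o(1))x_0T$.
\end{proof}

\end{document}
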